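# A short proof of universal approximation for neural network models of Lipschitz differential equations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Differential equations; Artificial neural networks; Universal approximation; Picard iteration; System identification

## Abstract

We give a short proof of the approximation theorem of Regazzoni, Dedè and Quarteroni. The theorem concerns input-output models described by an Ordinary Differential Equation (ODE) and a continuous output map, on a finite time interval and with inputs valued in a compact set. If the right-hand side is continuous, and Lipschitz in the state uniformly in the input, then the model is a uniform limit of Artificial Neural Network (ANN) models with the same number of states. The same holds for any classes of admissible functions that are dense on compact sets. The usual proof bounds the exact trajectories, estimates the error by Gronwall's lemma, and confines the approximate trajectories by an exit-time argument. We replace these three steps with a one-line induction on the Picard iterates. The only results quoted are the Picard–Lindelöf theorem, which defines the models, and, for ANNs, the Stone–Weierstrass theorem.

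## 1. Introduction

In data-driven model reduction and in system identification, an expensive or unknown process is replaced by a small system of differential equations fitted to measurements. Such a fit can only succeed if the class of candidate systems is rich enough. One therefore asks whether the candidates reproduce the response of a given system to all admissible inputs at once.

We consider systems with input $u(t)$, state $x(t)\in\mathbb R^n$ and output $y(t)$, of the form

$$
\begin{cases}\dot x(t)=f(x(t),u(t)), & t\in(0,T],\\ x(0)=x_0,\end{cases}
\qquad y(t)=g(x(t)). \tag{1}
$$

Here $u$ is continuous with values in a compact set, $f$ and $g$ are continuous, and $f$ is Lipschitz in $x$ uniformly in $u$. Regazzoni, Dedè and Quarteroni [1, Propositions 3 and 4] proved that $f$ and $g$ can be replaced by ANNs $\hat f$ and $\hat g$ so that the output changes by at most a prescribed $\varepsilon>0$, for every input and every $t\in[0,T]$.

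The difficulty is a circularity. The field $\hat f$ is accurate only on a compact set. To show that the approximate trajectory is close to the exact one, we need it to stay in that set. To show that it stays there, we would like to know that it is close to the exact one.

### 1.1. Recurrent network models

The density of one-hidden-layer sigmoidal networks among continuous functions on compact sets was proved by Cybenko [2] and by Hornik, Stinchcombe and White [3]. Its use to approximate dynamical systems over a finite time goes back at least to Sontag [4] and to Funahashi and Nakamura [5]; see [6] for time-variant systems. These works concern recurrent networks, whose state is in general larger than that of the target system.

### 1.2. Neural ODE models

In [1] the state dimension is preserved. The proof bounds the exact state by Gronwall's lemma and estimates the error by a second use of that lemma. It then excludes by contradiction a first time at which the approximate state leaves a ball.

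Related theorems are proved along the same lines. Teshima et al. [7] treat autonomous flows, using a compact neighborhood of the exact trajectories, Gronwall's lemma and an exit-time contradiction. Li, Liu, Liverani and Zuazua [8, Lemma 3.2 and Theorem 2.1] treat time-dependent fields, using Gronwall's lemma twice and the bootstrap principle [9, Proposition 1.21]. Jha and George [10, Lemma 3.2 and Theorem 3.3] extend that argument to control-affine systems. Farenga and Manzoni [11] approximate flow maps by combining stability estimates with approximation of the field in $W^{1,\infty}$.

### 1.3. Original contributions and outline

We prove both density results of [1], under the same assumptions, with no separate a priori bound, no appeal to Gronwall's lemma, and no exit-time or bootstrap argument. The proof rests on two choices.

- We estimate the Picard iterates rather than the solutions. Each iterate evaluates $\hat f$ only along the previous one, whose position is already known. The circularity therefore does not arise.
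- We estimate the single quantity $1+|x-x_0|+|x-\hat x|/\delta$, where $\hat x$ is the approximate state and $\delta$ is the accuracy of $\hat f$. One bound on it controls the exact state, the approximate state and the error.

The tools are classical. Confining successive approximations by induction is part of Picard's existence proof, and it is also used to study dependence on data [12, Chapter 1]. Measuring them against an exponential is the idea behind Bielecki's norm [13]. Our contribution is the joint quantity above and the resulting reduction of the theorem to one induction, which we have not seen elsewhere.

In Sec. 2 we define the models and prove density for general classes of functions. In Sec. 3 we specialize to ANNs. In Sec. 4 we compare the proof with the earlier ones.

## 2. Approximation strategy

### 2.1. Models generated by systems of ODEs

We use the setting of [1]. Fix $T>0$, $n\ge1$ and nonempty sets $U\subseteq\mathbb R^{N_u}$ and $Y\subseteq\mathbb R^{N_y}$. We write $|\cdot|$ for the Euclidean norm. The space of inputs is $\mathcal U=C^0([0,T];U)$. Let $\mathcal F_n$ be the set of continuous maps $f:\mathbb R^n\times U\to\mathbb R^n$ that are Lipschitz in the first variable, uniformly in the second. Let $\mathcal G_n=C^0(\mathbb R^n;Y)$.

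The Picard–Lindelöf theorem, in its global form [14, Chapter 2], states the following. For $f\in\mathcal F_n$, $u\in\mathcal U$ and $x_0\in\mathbb R^n$, the differential equation in (1) has a unique solution $x$ on $[0,T]$, and $x$ is the uniform limit of the *Picard iterates*

$$
x^0(t)=x_0,\qquad x^{k+1}(t)=x_0+\int_0^t f(x^k(s),u(s))\,ds. \tag{2}
$$

For $g\in\mathcal G_n$, system (1) thus defines a *model*, namely the map $\varphi_{f,g,x_0}:u\mapsto g\circ x$. The distance between two models is

$$
\|\varphi-\hat\varphi\|_\Phi=\sup_{u\in\mathcal U}\ \sup_{t\in[0,T]}|(\varphi u)(t)-(\hat\varphi u)(t)|.
$$

### 2.2. Density of the candidate models

The following result is [1, Proposition 3].

**Proposition 1.** *Let $U$ be compact, and let $\widehat{\mathcal F}\subseteq\mathcal F_n$ and $\widehat{\mathcal G}\subseteq\mathcal G_n$. Assume that, for every compact $E\subset\mathbb R^n$, each element of $\mathcal F_n$ is a uniform limit on $E\times U$ of elements of $\widehat{\mathcal F}$, and each element of $\mathcal G_n$ is a uniform limit on $E$ of elements of $\widehat{\mathcal G}$. Then, for all $f\in\mathcal F_n$, $g\in\mathcal G_n$, $x_0\in\mathbb R^n$ and $\varepsilon>0$, there are $\hat f\in\widehat{\mathcal F}$ and $\hat g\in\widehat{\mathcal G}$ such that*

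$$
\|\varphi_{f,g,x_0}-\varphi_{\hat f,\hat g,x_0}\|_\Phi\le\varepsilon .
$$

**Proof.** Let $C$ be a Lipschitz constant of $f$ in the state. Since $U$ is compact, we may enlarge $C$ so that $|f(x_0,\cdot)|\le C-1$ on $U$. Let $E$ be the closed ball with center $x_0$ and radius $R=e^{CT}$. By uniform continuity, choose $\delta\in(0,1]$ such that $|g(a)-g(b)|\le\varepsilon/2$ whenever $a,b\in E$ and $|a-b|\le R\delta$. Take $\hat f\in\widehat{\mathcal F}$ within $\delta$ of $f$ on $E\times U$, and $\hat g\in\widehat{\mathcal G}$ within $\varepsilon/2$ of $g$ on $E$. Set

$$
W(a,b)=1+|a-x_0|+\frac{|a-b|}{\delta}.
$$

If $W(a,b)\le R$, then $a,b\in E$, because $\delta\le1$. In that case, for every $v\in U$,

$$
|f(a,v)|+\frac{|f(a,v)-\hat f(b,v)|}{\delta}
\le \bigl(C-1+C|a-x_0|\bigr)+\frac{C|a-b|+\delta}{\delta}
= C\,W(a,b). \tag{3}
$$

Fix $u\in\mathcal U$, and let $x^k$ and $\hat x^k$ be the iterates (2) for $f$ and $\hat f$. We claim that $W(x^k(t),\hat x^k(t))\le e^{Ct}$ for all $t\in[0,T]$. For $k=0$ the left-hand side is $1$. If the claim holds for $k$, then (3) applies along $(x^k,\hat x^k)$, and so

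$$
W(x^{k+1}(t),\hat x^{k+1}(t))
\le 1+\int_0^t\Bigl(|f(x^k,u)|+\frac{|f(x^k,u)-\hat f(\hat x^k,u)|}{\delta}\Bigr)ds
\le 1+\int_0^t Ce^{Cs}\,ds=e^{Ct}. \tag{4}
$$

Letting $k\to\infty$, we find that the two solutions satisfy $W(x(t),\hat x(t))\le R$. Hence $x(t),\hat x(t)\in E$ and $|x(t)-\hat x(t)|\le R\delta$, which gives

$$
|g(x(t))-\hat g(\hat x(t))|\le|g(x(t))-g(\hat x(t))|+|g(\hat x(t))-\hat g(\hat x(t))|\le\varepsilon .
$$

Since $\hat f$ and $\hat g$ were chosen independently of $u$ and $t$, the proof is complete. $\square$

**Remark 1.** No stability estimate is concealed in the passage to the limit. We use the convergence of (2) for one system and one input at a time, with no rate. That convergence is the usual existence proof: induction gives

$$
|x^{k+1}(t)-x^k(t)|\le \frac{(Ct)^{k+1}}{(k+1)!},
$$

which is summable in $k$. The same holds for $\hat f$ with its own constant, which plays no role in (3) or (4). The Picard–Lindelöf theorem is already needed in [1] to define the models.

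## 3. Approximation by ANNs

### 3.1. Networks with one hidden layer

As in [1], the activation function is $\tanh$. An ANN with one hidden layer is a map from $\mathbb R^d$ to $\mathbb R^m$ of the form

$$
p\mapsto A_2\tanh(A_1p-\vartheta_1)-\vartheta_2, \tag{5}
$$

where $A_1,A_2$ are matrices, $\vartheta_1,\vartheta_2$ are vectors, and $\tanh$ acts componentwise. The number of hidden neurons is arbitrary. Every such map is globally Lipschitz, since $\tanh$ is.

We need the classical density theorem [2,3], which is quoted in [1]. For completeness we include a short proof for $\tanh$, with no claim of novelty. It joins two familiar facts: ridge exponentials span a dense algebra (see, e.g., [15]), and the logistic function has an exponential tail. We use the Stone–Weierstrass theorem [16, Theorem 7.32]: for $K$ compact, a subalgebra of $C^0(K;\mathbb R)$ that contains the constants and separates points is uniformly dense.

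**Proposition 2.** *If $K\subset\mathbb R^d$ is compact, the maps (5) are uniformly dense in $C^0(K;\mathbb R^m)$.*

**Proof.** By placing hidden layers side by side, it suffices to treat $m=1$. The maps (5) form a vector space. For $w\in\mathbb R^d$ and $\eta>0$, this space contains

$$
p\mapsto\frac1{2\eta}\Bigl(1+\tanh\frac{w\cdot p+\log\eta}{2}\Bigr)=\frac{e^{w\cdot p}}{1+\eta e^{w\cdot p}},
$$

which differs from $e^{w\cdot p}$ by at most $\eta e^{2w\cdot p}$. Letting $\eta\to0$, we see that its closure in $C^0(K;\mathbb R)$ contains the span of the functions $e^{w\cdot p}$. This span is an algebra, contains the constants and separates points. It is therefore dense. $\square$

### 3.2. Density of the ANN models

We now obtain [1, Proposition 4]. The outputs of an ANN are unconstrained, so all models are regarded here as taking values in $\mathbb R^{N_y}$, as is implicit in [1]. This covers target models with values in any $Y\subseteq\mathbb R^{N_y}$.

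**Proposition 3.** *Let $U$ be compact. For all $f\in\mathcal F_n$, $g\in C^0(\mathbb R^n;\mathbb R^{N_y})$, $x_0\in\mathbb R^n$ and $\varepsilon>0$, there are ANNs $\hat f:\mathbb R^{n+N_u}\to\mathbb R^n$ and $\hat g:\mathbb R^n\to\mathbb R^{N_y}$ of the form (5) such that*

$$
\|\varphi_{f,g,x_0}-\varphi_{\hat f,\hat g,x_0}\|_\Phi\le\varepsilon .
$$

*Thus the ANN models with $n$ states are dense among the models of Sec. 2.1 with $n$ states.*

**Proof.** Take $Y=\mathbb R^{N_y}$. Being Lipschitz, the two classes of networks are contained in $\mathcal F_n$ and $\mathcal G_n$ respectively. By Proposition 2, applied with $K=E\times U$ and with $K=E$, they satisfy the assumptions of Proposition 1. $\square$

**Remark 2.** The initial state is never changed, and the proof of Proposition 1 uses only that $\hat g$ is within $\varepsilon/2$ of $g$ on $E$. One may therefore keep $\hat g=g$. It follows that density also holds within each of the two normalized classes of [1, Sec. 2.5]: the one with $x_0=0$, and the one with prescribed initial state and output equal to the first $N_y$ state variables.

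## 4. Conclusions

We have proved the density theorem of [1] under its original assumptions, both for general approximating classes and for ANNs. The dynamical part of the argument consists of the pointwise inequality (3) and its integrated form (4). Table 1 compares it with the closest proofs known to us.

**Table 1.** Steps that lead from approximation of the field to approximation of the trajectories.

| Proof | Bound on the exact state | Confinement of the approximate state | Error estimate |
|---|---|---|---|
| [1] | Gronwall's lemma | Exit-time contradiction | Gronwall's lemma again |
| [7] (no inputs) | Compactness of the image of the flow | Exit-time contradiction | Gronwall's lemma |
| [8] (no inputs), [10] (control-affine) | A priori lemma, proved by Gronwall's lemma and the bootstrap principle | The same lemma | Gronwall's lemma again |
| Proposition 1 | Induction (4) | The same induction | The same induction |

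The three steps merge because the error is measured in units of $\delta$. The defect of $\hat f$ then contributes at most $1$ to (3), so the constant $C$ and the ball $E$ can be fixed before the accuracy is chosen.

We have not optimized the constants. In particular, the radius $e^{CT}$ can be much larger than the one in [1]. This has no effect on the theorem, which asserts density and gives no bound on the size of the networks.
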